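\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.8in]{geometry}
\usepackage{amssymb,amsthm,times}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\diff}{{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\lev}{L\'{e}vy }

\title[Optimal dividends via approximate scale functions]{Solving optimal dividend problems via approximate scale functions: sharp error bounds and the number of phases}
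\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\noindent \citet{EY10} proposed to solve de Finetti's dividend problem by replacing the scale function with that of a process with phase-type jumps. We determine the accuracy of this method without assuming that a barrier strategy is optimal. Take any two spectrally negative \lev processes whose positive Lundberg roots are within a factor of two. In natural units, a uniform error $\eps$ between their scale functions on an explicit bounded interval changes the optimal value by at most $C\sqrt\eps$, where $C$ is an absolute constant. This order is sharp. A strategy computed from the fitted model also loses at most $C\sqrt\eps$ in the true one. We then consider positive analytic \lev densities with a power singularity in a sector at the origin, other than the pure-jump Cauchy type. If no dividends are paid at small reserves, the least number of phases that gives the optimal value to accuracy $\eps$ is asymptotic to $\log^2(1/\eps)/(2\pi^2\gamma)$, for an explicit index $\gamma$. Examples include Weibull claims, the $\beta$-family and the CGMY process.
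\end{abstract}

\maketitle
\noindent{\small\textbf{Key words:} De Finetti's dividend problem; band strategies; phase-type fitting; scale functions; skip-free random walks; exponential sums}

\section{Introduction}

The problem of \citet{dF57} asks how a company should distribute its surplus in order to maximize the expected discounted dividends received before ruin. For a spectrally negative \lev surplus, \citet{APP07} expressed the value of a barrier strategy through the \emph{scale function} $W$ and its derivative, and \citet{Lo08} proved that a barrier is optimal when the \lev density is completely monotone. In general a barrier is not enough. The optimal strategy may alternate between paying and waiting over several \emph{bands} \citep{Ge69,AM05,APP15}, whose number is not known in advance. See \citet{AG23} for the numerical difficulties that this causes.

Scale functions are rarely explicit. \citet{EY10} therefore proposed \emph{phase-type fitting}: one replaces the surplus by a process with phase-type jumps, whose scale function is a finite sum of exponentials, and solves the problem for that process. They showed that the scale functions converge, and that the derivatives converge under a concavity assumption; see also \citet{EY14}. For meromorphic processes, where a barrier is optimal, they also obtained computable bounds. Two questions remain. How much is lost, for a general process, by solving the fitted problem in place of the true one? And how many phases does a given accuracy require?

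We answer the first question for all spectrally negative \lev processes (Theorem \ref{thm:stable}). A uniform error $\eps$ in the scale function costs at most $C\sqrt\eps$, both in the optimal value and in the performance of a strategy computed from the fit. Nothing is assumed about the derivative, and the order $\sqrt\eps$ for the value cannot be improved. If the measure $\diff W$ is approximated with relative error $\eps$, the relative error in the value is at most $C\eps$. The two Lundberg roots are required to be within a factor of two, and then $C$ is an absolute constant. In particular, it does not depend on the number of bands.

The proof observes the surplus only when it visits a lattice of mesh $h$. The result is an upward skip-free random walk whose scale function is the restriction of $W$ to the lattice. We show that paying only at these visits costs at most $Ch$, again with an absolute constant (Theorem \ref{thm:lattice}). The solution of one lattice problem then supplies both a subsolution and a supersolution for any nearby one.

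We answer the second question for positive analytic \lev densities that behave like $x^{-\lambda}$ in a sector at the origin, when no dividends are paid at small reserves (Theorem \ref{thm:phases}). The least number of phases is asymptotic to
\[
\frac{\log^2(1/\eps)}{2\pi^2\gamma},\qquad \gamma=\begin{cases}4-\lambda&\text{with a Gaussian component,}\\ |2-\lambda|&\text{without one,}\end{cases}
\]
provided that $\gamma>0$ and $\lambda\notin\{0,-1,-2,\dots\}$. The density need not be monotone, and its tail does not enter. The lower bound applies to every phase-type model, whatever the form of its optimal strategy.

Several earlier works are close to parts of ours. \citet{AM21} proved the convergence of grid strategies in a compound Poisson model, and \citet{AV19} developed scale functions for skip-free random walks. \citet{CY21} used subsolutions and supersolutions to bound the error of the diffusion approximation to the dividend problem. \citet{MVJ15} gave rates for Markov chain approximations of scale functions. For completely monotone jumps, \citet{HK16} built hyperexponential approximations from Gaussian quadrature and rational interpolation, and proved geometric convergence of the Pad\'e approximants of the Laplace exponent on compact sets. We use their device for the singular part of the density, with nodes tapered as in \citet{TNW21}.

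The constant $1/(2\pi^2\gamma)$ itself comes from approximation theory. It governs the eigenvalues of Hankel matrices with a power singularity \citep{Wi66}, and Theorem 3.2 of \citet{SG26} obtains it for exponential sums approximating $t^{-\gamma}$ on $[1,\infty)$. See also \citet{BB23} for upper bounds for fractional kernels. What is new here is that this constant is the exact cost of the control problem.

Section \ref{sec:lattice} sets up the problem and solves it on a lattice. Section \ref{sec:stable} gives the error bounds, and Section \ref{sec:phases} counts the phases. Section \ref{sec:examples} closes with examples. The proofs are collected in the appendix.

\section{Solutions to the Dividend Problem via Scale Functions on a Lattice}\label{sec:lattice}

Let $X$ be a spectrally negative \lev process; as usual, this term excludes processes with nonincreasing paths. Let $\psi(s)=\log\E^0[e^{sX_1}]$ be its Laplace exponent, $\sigma$ its Gaussian coefficient and $\nu$ the \lev measure of $-X$. Fix $q>0$, and let the \emph{Lundberg root} $\zeta$ be the positive solution of $\psi(\zeta)=q$.

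A strategy $\pi$ is an adapted, nondecreasing, left-continuous process $L^\pi$ with $L^\pi_0=0$. The reserve is $U^\pi=X-L^\pi$, and ruin occurs at $\tau^\pi=\inf\{t>0:U^\pi_t<0\}$. We require that $L^\pi_{t+}-L^\pi_t\le U^\pi_t\vee0$ and that nothing be paid after $\tau^\pi$. The optimal value is
\[
V(x)=\sup_\pi\E^x\Big[\int_{[0,\tau^\pi]}e^{-qt}\,\diff L^\pi_t\Big],\qquad x>0 .
\]
Since $L^\pi_t\le\sup_{s\le t}X_s$, we have $x\le V(x)\le x+1/\zeta$. In this section and the next, and in the corresponding proofs, $C$ denotes an absolute constant that may change from line to line.

\subsection{Scale functions}
The scale function $W=W^{(q)}$ vanishes on $(-\infty,0)$, is continuous and increasing on $[0,\infty)$, and has Laplace transform $1/(\psi(s)-q)$ for $s>\zeta$. If $\tau_b$ is the first time at which $X$ equals $b$, then
\begin{equation}\label{exit}
\E^x\big[e^{-q\tau_b};\ X_t\ge0\text{ for all }t\le\tau_b\big]=W(x)/W(b),\qquad 0<x\le b .
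\end{equation}
The function $e^{-\zeta x}W(x)$ is the renewal function of a killed subordinator, so it is nondecreasing and subadditive. These facts can be found in \citet[Chapter VII]{Be96} and \citet{KKR12}.

By \eqref{exit}, $W(x)/W(x+t)$ is nondecreasing in $x$. Thus $W$ is log-concave and $1/W$ is convex on $(0,\infty)$. We write $W'$ for the right derivative and put
\[
r(x)=W'(x)/W(x),\qquad m=\inf_{x>0}W'(x).
\]
The measure $\diff W$ always includes the atom $W(0)$ at the origin. Part (2) of the next lemma takes the place of the concavity assumption in \citet{EY10}.

\begin{lemma}\label{lem:W}
\begin{enumerate}
\item $\zeta\le r(x)\le\zeta+2\log2/x$ for $x>0$.
\item $W'(y)\le CW'(x)$ for $0<x\le y\le10/\zeta$.
\item $W(10/\zeta)\le Cm/\zeta$. In particular, $m>0$.
\end{enumerate}
\end{lemma}

\subsection{Lattice solutions in terms of scale functions}
Fix $h>0$ and write $h\N=\{h,2h,\dots\}$. Let $T_0$ be the first time at which $X\in h\Z$, and let $T_{i+1}$ be the first time after $T_i$ at which $X\in h\Z\setminus\{X_{T_i}\}$. A \emph{lattice strategy} pays multiples of $h$, pays only at the times $T_i$, and stops for good once the reserve at such a time is at most zero. A negative reserve must pass through zero before it becomes positive, so nothing is paid after ruin. Let $V_h\le V$ be the optimal value over lattice strategies, with $V_h=0$ on $(-\infty,0]$.

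A set $\cD\subset h\N$ defines a lattice strategy: at each $T_i$, pay $h$ repeatedly for as long as the reserve is in $\cD$. Denote its value by $v_\cD$. Put
\[
w(x)=W(x)1_{\{x>0\}},\qquad \nabla u(x)=u(x)-u(x-h),\qquad \cD_h=\{x\in h\N:\nabla V_h(x)=h\}.
\]
We call $b\in h\N$ a \emph{barrier} if $b\notin\cD_h$ and $b+h\in\cD_h$.

\begin{proposition}\label{prop:lattice}
\begin{enumerate}
\item We have $V_h=v_{\cD_h}$, and $\cD_h$ contains every lattice point above $1/\zeta$.
\item There are a number $A$ and a function $g\ge0$ on $h\N$, vanishing off $\cD_h$, such that
\begin{equation}\label{rep}
V_h(x)=Aw(x)-(w*g)(x),\qquad (w*g)(x):=\sum_{y\in h\N}w(x-y)g(y),\qquad x\in\R .
\end{equation}
The first point of $\cD_h$ minimizes $\nabla w$ over $h\N$, and $A=h/\min_{h\N}\nabla w\le1/m$.
\item Let $b$ be a barrier and $t\in h\N$. If $t\le b$, then
\[
V_h(b+t)-V_h(b)\le t\,(1+26\,t/b).
\]
If $b+h,\dots,b+t$ all belong to $\cD_h$, then $g(b+t)\le26\,ht/(bW(b))$.
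\item $V$ is continuous on $(0,\infty)$, and $V_h\to V$ there as $h\downarrow0$. Moreover, $V$ has slope one on $[1/\zeta,\infty)$, and
\begin{equation}\label{Vbounds}
W(x)/W'(y)\le V(x)\le W(x)/m,\qquad 0<x\le y .
\end{equation}
\end{enumerate}
\end{proposition}

The convergence in (4) has a rate that is the same for all processes.

\begin{theorem}\label{thm:lattice}
If $0<h\le2/\zeta$, then $0\le V(x)-V_h(x)\le Ch$ for all $x\in(0,4/\zeta]\cup h\N$.
\end{theorem}

\begin{remark}
Let $M>1/\zeta$ be a lattice point. By Lemma \ref{lem:comp} in the appendix, $V_h$ is the smallest function of the form $Aw-w*g$, with $g\ge0$, whose lattice increments on $(0,M]$ are at least $h$. Hence $V_h$ and $\cD_h$ are obtained from a finite linear program whose only data are $W(h),W(2h),\dots,W(M)$.
\end{remark}

\section{Error bounds for general spectrally negative \lev processes}\label{sec:stable}

Let $\wt X$ be a second spectrally negative \lev process, for instance a phase-type fit. We mark its quantities with a tilde, and keep the same $q$. Note that $v_{\wt\cD_h}$ is the value, \emph{in the true model}, of the lattice strategy that is optimal for the fit.

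\subsection{Bounds with absolute constants}

\begin{theorem}\label{thm:stable}
Suppose that $\zeta/2\le\wt\zeta\le2\zeta$ and $0<\eps\le1$.
\begin{enumerate}
\item If $|W-\wt W|\le\eps W(1/\zeta)$ on $[0,3/\zeta]$, then
\[
\sup_{x>0}|V(x)-\wt V(x)|\le C\sqrt\eps/\zeta .
\]
Moreover, for $h=\sqrt\eps/\zeta$ we have $v_{\wt\cD_h}\ge V-C\sqrt\eps/\zeta$ on $(0,2/\zeta]$.
\item If $e^{-\eps}\diff W\le\diff\wt W\le e^{\eps}\diff W$ on $[0,3/\zeta]$, then
\[
|V(x)-\wt V(x)|\le C\eps V(x),\qquad x>0 .
\]
Moreover, for every $h\le1/\zeta$ we have $v_{\wt\cD_h}\ge(1-C\eps)V-Ch$ on $(0,2/\zeta]$.
\end{enumerate}
\end{theorem}

An initial reserve above $2/\zeta$ can first be paid down to $2/\zeta$ at no loss, by Proposition \ref{prop:lattice}(4). The following example shows that the square root in (1) is necessary.

\begin{example}[Sharpness]
Let $X$ have premium rate $\mu$, exponential claims and $\sigma=0$, and let $a\ge0$ minimize $W'$. Define $\wt X$ by reducing to $a$ every claim in $(a,a+t)$. Put $k(y)=\nu(y,a+t)1_{\{a\le y<a+t\}}$. Taking Laplace transforms shows that $W-\wt W=k*W*\diff\wt W$. As $t\downarrow0$ this is $O(t^2)$ on bounded intervals, and $\wt\zeta\to\zeta$. On the other hand,
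\[
W'-\wt W'=k*\diff W*\diff\wt W\ge k/\mu^2 ,
\]
so $\wt m\le m-k(a)/\mu^2$. By \eqref{Vbounds}, $V(0+)=1/(\mu m)$ and $\wt V(0+)=1/(\mu\wt m)$. These differ by at least a constant multiple of $t$.
\end{example}

Processes with phase-type jumps are dense among spectrally negative \lev processes \citep[Proposition 1]{AAP04}. The next result therefore shows that phase-type fitting can solve the dividend problem for every such process.

\begin{corollary}\label{cor:consistent}
Let $\wt X$ run through a sequence along which $\wt\psi\to\psi$ pointwise on $[0,\infty)$. Then $\wt V\to V$ pointwise on $(0,\infty)$. For each $h\le1/\zeta$ we have $\limsup\,(V-v_{\wt\cD_h})\le Ch$ on $(0,2/\zeta]$.
\end{corollary}

\subsection{A linear bound when the derivative is singular}
The derivative of a phase-type scale function is bounded near zero, whereas $W'$ may not be. So we also need a linear bound that tolerates a poor fit of the derivative there.

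\begin{proposition}\label{prop:local}
Suppose that $W'\ge m_1>m$ on $(0,2\delta]$. There are $\eps_0,K>0$, depending only on $X,q,\delta,m_1$, with the following property. Let $\eps\le\eps_0$ and $\wt\zeta\ge\zeta/2$, and assume that
\[
\wt W'\ge m_1\text{ on }(0,2\delta],\qquad |W'-\wt W'|\le\eps\text{ on }[\delta,3/\zeta],\qquad |\diff W-\diff\wt W|([0,3/\zeta])\le\eps .
\]
Then $|V-\wt V|\le K\eps$ on $(0,\infty)$, and $v_{\wt\cD_h}\ge V-K(\eps+h)$ on $(0,2/\zeta]$ for all small $h$.
\end{proposition}

\section{The number of phases for \lev processes with analytic jump densities}\label{sec:phases}

An \emph{$n$-phase model} is a spectrally negative \lev process whose \lev measure is a multiple of a phase-type law with at most $n$ transient states. Its drift and Gaussian coefficient are arbitrary. Define
\[
N(\eps)=\min\Big\{n:\ \sup_{x>0}|V(x)-\wt V(x)|\le\eps\ \text{ for some $n$-phase model }\wt X\Big\}.
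\]

\begin{assumption}\label{ass}
The measure $\nu$ has a density $f$ that is positive and real analytic on $(0,\infty)$, and one of the following holds.
\begin{enumerate}
\item[] \textbf{Case 1:} $f$ extends analytically to a neighborhood of $0$.
\item[] \textbf{Case 2:} $f$ extends analytically to a sector $\{0<|z|<r_0,\ |\arg z|<\theta_0\}$ with $\pi/2<\theta_0<\pi$, and $f(z)\sim c_0z^{-\lambda}$ as $z\to0$ in that sector. Here $c_0>0$, $\lambda<3$ and $\lambda\notin\{0,-1,-2,\dots\}$, and $\lambda\ne2$ if $\sigma=0$.
\end{enumerate}
\end{assumption}

In Case 2 we put $\gamma=4-\lambda$ if $\sigma>0$, and $\gamma=|2-\lambda|$ if $\sigma=0$. We also assume that no dividends are paid at small reserves, in the sense that
\begin{equation}\label{nopay}
\liminf_{x\downarrow0}W'(x)>m .
\end{equation}

\begin{theorem}\label{thm:phases}
Suppose that Assumption \ref{ass} and \eqref{nopay} hold. In Case 1, $N(\eps)=O(\log(1/\eps))$. In Case 2,
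\[
\lim_{\eps\downarrow0}\frac{N(\eps)}{\log^2(1/\eps)}=\frac1{2\pi^2\gamma}.
\]
The models that attain these upper bounds can be chosen so that also $v_{\wt\cD_h}\ge V-\eps$ on $(0,2/\zeta]$ for all small $h$.
\end{theorem}

\subsection{Construction of the fit}
We work under Assumption \ref{ass}. Fix $B\ge3/\zeta$ so large that
\begin{equation}\label{B}
\nu(B,\infty)<q-\psi(\zeta/2).
\end{equation}
The target accuracy is about $e^{-L}$, where $L$ is large. From now on the positive constants $c,C$ may depend on the process and on other fixed parameters, but not on $L$. We first separate a completely monotone part from the density.

\begin{lemma}\label{lem:split}
There are an integer $\ell\ge0$ and numbers $\alpha,T>0$ such that
\[
f=\mathcal E*(f_1+f_2),\qquad f_1(x)=\int_T^\infty e^{-xt}\rho(t)\,\diff t ,
\]
where $\mathcal E$ is the law with Laplace transform $(\alpha/(\alpha+s))^\ell$, and the following hold.
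\begin{enumerate}
\item $f_2$ is positive on $[0,B+1]$ and analytic in a neighborhood of this interval.
\item $\Lambda:=\int_0^\infty(f-\mathcal E*f_1)\,\diff x>\int_0^{B+1}f_2\,\diff x$.
\item In Case 1, $\rho=0$. In Case 2, $\ell$ is the least nonnegative integer with $\lambda+\ell>0$. The function $\rho$ is then entire and positive on $[T,\infty)$, and $\rho(t)\sim ct^{\lambda+\ell-1}$ as $t\to\infty$ in a sector around the positive axis.
\end{enumerate}
\end{lemma}

The analytic part needs few phases. The next lemma is related to approximation by polynomials with positive coefficients \citep{Lor63}, and its proof uses the depoissonization integral of \citet{JS98}.

\begin{lemma}\label{lem:erlang}
For large $L$ there is a function $f_3$ such that $f_3/\Lambda$ is a phase-type density with $O(L)$ phases and $|f_2-f_3|\le e^{-L}$ on $[0,B]$.
\end{lemma}

Define two signed measures of total mass zero,
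\[
\Delta=(f-\mathcal E*f_1)\,\diff x-\Lambda\delta_0,\qquad \wt\Delta=(\mathcal E*f_3)\,\diff x-\Lambda\delta_0 ,
\]
where $\delta_0$ is the unit mass at zero. Let $\psi_0$ be $\psi$ minus the Laplace transform of $\Delta$. This is the exponent of a process with \lev density $\mathcal E*f_1$, and we call its scale function $W_0$. In Case 2, with $j=\lfloor\lambda+\ell\rfloor\in\{0,1,2\}$ and some $\mu_0\in\R$,
\begin{equation}\label{psi0}
\begin{gathered}
\psi_0(s)=\frac{\sigma^2s^2}2+\mu_0s+\Big(\frac\alpha{\alpha+s}\Big)^\ell(-s)^jF(s)-1_{\{j=0\}}F(0),\\
F(s)=\int_T^\infty\frac{\rho(t)\,\diff t}{t^j(t+s)} .
\end{gathered}
\end{equation}
We replace $F$ by a rational interpolant $F_n(s)=\sum_{i=1}^nc_i/(t_i+s)$ with $c_i,t_i>0$. This replaces $f_1$ by $\sum_ic_it_i^je^{-t_ix}$. Denote the resulting exponent and scale function by $\psi_n$ and $W_n$.

\begin{proposition}\label{prop:core}
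Assume Case 2 and let $\eta>0$. For large $L$, one can choose $F_n$ with $n\le(1+\eta)L^2/(2\pi^2\gamma)$ so that
\[
\sup_{0<x\le B}x\,|W_0'(x)-W_n'(x)|\le Ce^{-L},\qquad |\diff W_0-\diff W_n|([0,B])\le CLe^{-L}.
\]
As $L\to\infty$, $\psi_n\to\psi_0$ on $(0,\infty)$. If $\gamma>1$, then also $W_n'\to W_0'$ uniformly on $(0,B]$.
\end{proposition}

In Case 1 we take $n=0$. The exponent of the fitted process $\wt X$ is $\psi_n$ plus the Laplace transform of $\wt\Delta$. Its jumps are phase-type with $n+O(L)$ phases.

\subsection{Lower bounds for sums of exponentials}
An \emph{exponential sum of order $n$} is a real function $\sum_ip_i(x)e^{\mu_ix}$, with complex $\mu_i$ and polynomials $p_i$, such that $\sum_i(1+\deg p_i)\le n$. Its translates span a space of dimension at most $n$. The scale function of an $n$-phase model is an exponential sum of order $n+2$ on $[0,\infty)$.

\begin{lemma}\label{lem:spectral}
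In Case 2 there are $R\ge1$, an entire function $H$ and a function $\varrho$ of constant sign such that
\[
W_0(x)=H(x)+\int_R^\infty e^{-xt}\varrho(t)\,\diff t\quad(x\ge0),\qquad ct^{-1-\gamma}\le|\varrho(t)|\le Ct^{-1-\gamma}.
\]
\end{lemma}

\begin{lemma}\label{lem:hankel}
Assume Case 2 and fix $\delta\in(0,1)$. If an exponential sum of order $n$ is within $Ce^{-L}$ of $W_0$ on $[0,\delta]$, then $n\ge(1-o(1))L^2/(2\pi^2\gamma)$ as $L\to\infty$.
\end{lemma}

This does not yet bound $N(\eps)$. A competing model could have many narrow bands near zero, and then $\wt V$ would not be an exponential sum there. Proposition \ref{prop:lattice}(3) excludes this possibility, because its constant does not depend on the model.

\section{Examples}\label{sec:examples}

Condition \eqref{nopay} holds if $\sigma=0$ and $\nu$ is infinite, since then $W'(0+)=\infty$. If the jumps have bounded variation and the drift is $\mu$, Laplace inversion gives
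\[
\tfrac12\sigma^2W'(x)+\mu W(x)=1+\int_0^x\big(q+\nu(y,\infty)\big)W(x-y)\,\diff y .
\]
So \eqref{nopay} also holds if $\sigma>0$ and $\mu>0$, or if $\sigma=0$ and $f(0+)=\infty$. We assume \eqref{nopay} below.

\subsection{Weibull, gamma and Pareto claims}
Weibull and gamma claims with non-integer shape $a$ fall under Case 2 with $\lambda=1-a$. Thus $\gamma=1+a$ if $\sigma=0$, and $\gamma=3+a$ if $\sigma>0$. For $a>1$ these densities are not monotone. For the shape $0.6$ used by \citet{EY10}, we obtain $\gamma=1.6$ and $\gamma=3.6$. A Gaussian component therefore divides the asymptotic number of phases by $2.25$. The Pareto density $ab(1+bx)^{-a-1}$ falls under Case 1, so $O(\log(1/\eps))$ phases suffice in spite of its heavy tail.

\subsection{The $\beta$-family and the CGMY process}
The densities $ce^{-a\beta x}(1-e^{-\beta x})^{-\lambda}$ and $ce^{-ax}x^{-\lambda}$, with $0<\lambda<3$, fall under Case 2 unless $(\sigma,\lambda)=(0,2)$. They need asymptotically the same number of phases, whatever the value of $\beta$. For $\sigma>0$ and $\lambda=1.5$, as in \citet{EY10}, the smallest error attainable with $n$ phases is $\exp(-(\pi+o(1))\sqrt{5n})$.

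Theorem \ref{thm:phases} does not cover $(\sigma,\lambda)=(0,2)$ or lognormal claims. Theorem \ref{thm:stable} applies to both.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:W}}
The lower bound in (1) holds because $e^{-\zeta x}W(x)$ is nondecreasing. Log-concavity and subadditivity give
\[
\tfrac x2\,r(x)\le\log\big(W(x)/W(x/2)\big)\le\tfrac12\zeta x+\log2,
\]
which is the upper bound.

For (2), put $t=1/r(x)$. By log-concavity, $W(x+t)\le eW(x)$. If $y\le x+t$, then $W'(y)\le r(x)W(y)\le eW'(x)$. If $y>x+t$, subadditivity gives
\[
W(y)\le e^{\zeta y}\,\frac{2y}{x+t}\,W(x+t)\le2e^{11}yW'(x),
\]
while $r(y)\le12/y$ by (1). This proves (2). Part (3) follows from $W'\ge\zeta W$ on $[10/\zeta,\infty)$ and from (2) with $y=10/\zeta$. \qed

\subsection{Proof of Proposition \ref{prop:lattice}}
We write $\lceil x\rceil$ for the least lattice point that is at least $x$. For $x\le b$ and $b>0$, the event $\{\tau_b<\tau_0\}$ says that $X$ stays strictly positive until it reaches $b$. By \eqref{exit} and the continuity of $W$,
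\[
w(x)=W(b)\,\E^x[e^{-q\tau_b};\ \tau_b<\tau_0],\qquad x\le b .
\]
Take $b$ in the lattice and apply the strong Markov property at $T_0$. After a translation,
\begin{equation}\label{harm}
w(x-y)=\E^x[e^{-qT_0}w(X_{T_0}-y)],\qquad x\in\R,\ y\in h\Z .
\end{equation}
For $x\in h\Z$ put $Pu(x)=\E^x[e^{-qT_1}u(X_{T_1})]$. This operator is translation invariant, has total mass less than one, and only involves points up to $x+h$. Let $p\in(0,1)$ be the weight of $x+h$. The strong Markov property at $T_1$ gives $Pw=w$ off the origin, and $Pw(0)=pW(h)$. Thus $D:=(P-I)/(pW(h))$ satisfies $Dw=1_{\{0\}}$. Convolution of sequences supported on right half-lines is associative, so
\begin{equation}\label{inv}
u(x)=\sum_{y\in h\Z}w(x-y)\,Du(y)\quad\text{on }h\Z,\qquad\text{whenever }u=0\text{ on }(-\infty,0].
\end{equation}

\begin{lemma}\label{lem:comp}
Let $M\in\cD\subset h\N$, and let $z$ be bounded on the lattice points up to $M$. Suppose that $z\ge0$ at nonpositive lattice points, $\nabla z\ge h$ on $\cD\cap(0,M]$, and $Pz\le z$ at the other lattice points of $(0,M]$. Then $z\ge v_\cD$ at all lattice points up to $M$. The same holds with all the inequalities for $z$ reversed.
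\end{lemma}

\begin{proof}
We use only that $\nabla v_\cD=h$ on $\cD$, that $Pv_\cD=v_\cD$ on $h\N\setminus\cD$, and that $v_\cD=0$ on $(-\infty,0]$. Suppose that $v_\cD-z$ has a positive maximum, and let $x\in(0,M]$ be the smallest maximizer. If $x\in\cD$, then $x-h$ is also a maximizer. Otherwise $x+h\le M$ and $(v_\cD-z)(x)\le P(v_\cD-z)(x)$, which is less than the maximum. Both are impossible. The reversed statement is proved in the same way.
\end{proof}

\begin{lemma}\label{lem:kappa}
On $h\N$, the function $\kappa=(1-P1_{h\N})/(pW(h))$ satisfies
\[
\kappa(x)\le4e^{\zeta x}\Big(\frac1{W(x)}-\frac1{W(x+h)}\Big).
\]
\end{lemma}

\begin{proof}
The function $\kappa$ is nonnegative and nonincreasing. By \eqref{inv}, $1_{h\N}=w/W(h)-w*\kappa$. Divide by $w$ and compare the points $x$ and $x+h$:
\[
\frac1{W(x)}-\frac1{W(x+h)}=\sum_{h\le y\le x}\kappa(y)\Big[\frac{w(x+h-y)}{W(x+h)}-\frac{w(x-y)}{W(x)}\Big].
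\]
Put $\theta=W(x)/W(x+h)$. By log-concavity each bracket is nonnegative, and $w(x-ih)\le\theta^iW(x)$. The brackets therefore add up to
\[
1-(1-\theta)\sum_{h\le y\le x}\frac{W(y)}{W(x)}\ \ge\ \theta^{x/h}\ \ge\ e^{-xr(x)}\ \ge\ \tfrac14e^{-\zeta x},
\]
where the last step is Lemma \ref{lem:W}(1). Since $\kappa(y)\ge\kappa(x)$, the claim follows.
\end{proof}

\emph{Proof of (1).} The lattice problem is a discounted decision problem with finitely many actions in each state. Its Bellman equation is
\[
V_h(x)=\max\{PV_h(x),\,V_h(x-h)+h\},\qquad x\in h\N .
\]
The set $\cD_h$ is unbounded. Otherwise $V_h(x)\le(P1)V_h(x+h)$ for all large $x$, which forces exponential growth and contradicts $V_h(x)\le x+1/\zeta$. So every point of $h\N\setminus\cD_h$ lies at or below a barrier.

Let $b$ be a barrier and $s=1/V_h(b)$. For lattice points $y\le h$ we have $V_h(b+y)\le(V_h(b)+y)^+\le V_h(b)e^{sy}$. Since $PV_h(b)=V_h(b)$, this gives $\E^0[e^{-qT_1+sX_{T_1}}]\ge1$. For $s<\zeta$ we have $\psi(s)<q$, and optional stopping shows that this expectation is less than one. Hence $b\le V_h(b)\le1/\zeta$. Finally, Lemma \ref{lem:comp}, applied in both directions, gives $V_h=v_{\cD_h}$.

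\emph{Proof of (2).} On the lattice, \eqref{rep} is \eqref{inv} with $A=DV_h(0)$ and $g=-DV_h$. It extends to $\R$ by \eqref{harm}, because $V_h(x)=\E^x[e^{-qT_0}V_h(X_{T_0})]$. On $h\N$ we have $h\le\nabla V_h\le A\nabla w$, and both inequalities are equalities at the first point of $\cD_h$. Also $\nabla w\ge mh$.

\emph{Proof of (3).} Since $b\le1/\zeta$, Lemmas \ref{lem:kappa} and \ref{lem:W}(1) give
\[
\kappa(b)\le\frac{4e\,h\,r(b)}{W(b)}\le\frac{26\,h}{bW(b)} .
\]
Let $z$ equal $V_h$ at lattice points up to $b$, and have slope one afterwards. Then $z\le V_h$, with equality up to $b+h$. So $Dz=DV_h$ up to $b$, and $Pz(b)=z(b)$. For $t\in h\N$ and $y\in h\Z$ we have $z(y+t)\ge z(y)+t1_{\{y>0\}}$. Applying $P$ at $b$ gives
\[
-Dz(b+t)\le t\kappa(b).
\]
If $b+h,\dots,b+t\in\cD_h$, then $V_h(b+t)=z(b+t)$, and so $g(b+t)\le-Dz(b+t)$. This is the second claim. For the first, apply \eqref{inv} to $V_h-z$:
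\[
(V_h-z)(b+t)\le\sum_{s\in h\N,\ s<t}w(t-s)\,s\kappa(b)\le\kappa(b)W(t)\,t^2/h .
\]
For $t\le b$ the right-hand side is at most $26t^2/b$.

\emph{Proof of (4).} $V$ is nondecreasing, and \eqref{exit} gives $V(x)\ge V(y)W(x)/W(y)$ for $x\le y$. Hence $V$ is continuous.

Let $\pi$ be a strategy for initial reserve $x-\eta>0$, and let $\tau'=\inf\{t:U^\pi_t\le-\eta\}$. All its payments are made in $[0,\tau')$. Starting from $x$, use the lattice strategy whose cumulative payment just after $T_i<\tau'$ is $L^\pi_{T_i}$ rounded down to the lattice. Its reserve is positive on $[0,\tau')$. Almost surely, in every time interval $X$ moves upward through an interval of levels. So every time interval contains some $T_i$ when $h$ is small. The cumulative payments therefore converge to $L^\pi_t$ for each $t<\tau'$. Fatou's lemma gives $\liminf V_h(x)\ge V(x-\eta)$, and hence $V_h\to V$.

The slope of $V$ and the upper bound in \eqref{Vbounds} now follow from (1) and (2). By Lemma \ref{lem:comp} and \eqref{harm}, the set $\cD=h\N\cap(\lceil y\rceil,\infty)$ has value $hW(x)/\nabla w(\lceil y\rceil+h)$ at $x\le y$. Letting $h\downarrow0$ gives the lower bound. \qed

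\subsection{Proof of Theorem \ref{thm:lattice}}
\emph{Step 1: a bound with a shift.} Let $M\in(4/\zeta,6/\zeta]$ be a lattice point. We show that
\begin{equation}\label{shift}
V(x)\le V_h(x+2h)+Ch,\qquad x\in h\N,\ x\le M .
\end{equation}
Put $\chi(y)=\E^y[e^{-qT_0};X_{T_0}>0]$. Since the lattice is invariant under translation by $h$,
\begin{equation}\label{chi1}
\nabla V_h(y)=\E^y[e^{-qT_0}\nabla V_h(X_{T_0})]\ge h\chi(y),\qquad y\in\R .
\end{equation}
Let $k\in h\N$ and $k<y<k+h$, and regard discounting as killing at rate $q$. Starting from $k$, the process reaches $y$ alive, without leaving $(k-h,k+h)$, with probability at least $W(h)/W(2h)\ge1/(2e^2)$. From $y$, with probability $1-\chi(y)$, it is killed before it next meets the lattice or meets it at a nonpositive point. Hence $1-P1_{h\N}(k)\ge(1-\chi(y))/(2e^2)$. Also $\chi(k+h)=1$. By Lemma \ref{lem:kappa}, there is an absolute constant $C_1$ such that
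\begin{equation}\label{chi2}
1-\chi(y)\le C_1W(h)\Big(\frac1{W(k)}-\frac1{W(k+h)}\Big),\qquad k<y\le k+h,\quad k\le8/\zeta .
\end{equation}

Now take a finer mesh $h'=h/J$, where $J\in\N$, with operator $P'$. Let $\phi(u)=u$ for $0\le u\le1$ and $\phi(u)=2-1/u$ for $u\ge1$. Define
\[
z(x)=\frac1J\sum_{i=1}^JV_h(x+h+ih')+C_1h\,\phi\Big(\frac{w(x+h)}{W(h)}\Big)\ \ge0 .
\]
We have $P'w\ge w$, with equality off the origin. So \eqref{rep} gives $P'V_h\le V_h$ on $h'\N$. Since $\phi$ is concave and $\phi(0)=0$, Jensen's inequality then gives $P'z\le z$ on $h'\N$.

Let $x\in h'\N$ with $x\le M$, and put $k=\lceil x+h\rceil$. By \eqref{chi1} and the convexity of $1/W$,
\begin{align*}
z(x)-z(x-h')&=\frac1J\nabla V_h(x+2h)+C_1hW(h)\Big(\frac1{W(x+h-h')}-\frac1{W(x+h)}\Big)\\
&\ge h'\chi(x+2h)+h'C_1W(h)\Big(\frac1{W(k)}-\frac1{W(k+h)}\Big).
\end{align*}
By \eqref{chi2} this is at least $h'$. Lemma \ref{lem:comp} on the fine lattice gives $V_{h'}\le z$ up to $M$. Since $X_{T_0}\le\lceil X_0\rceil$, we have $V_h(y)\le V_h(\lceil y\rceil)$. Thus $z(x)\le V_h(x+2h)+2C_1h$ for $x\in h\N$. Letting $J\to\infty$ proves \eqref{shift}.

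\emph{Step 2: removing the shift.} Since $W'\ge\zeta W$ tends to infinity, some minimizing sequence for $W'$ converges to a point $a\in[0,\infty)$. Let $0<x\le4/\zeta$.

Suppose that $x\ge a$. By Lemma \ref{lem:W}(2), $W'\le Cm$ on $(a,10/\zeta]$. Using \eqref{shift}, \eqref{rep} and $A\le1/m$, we obtain
\[
V(x)\le V_h(\lceil x\rceil+2h)+Ch\le V_h(x)+A\big(W(x+3h)-W(x)\big)+Ch\le V_h(x)+Ch .
\]

Suppose that $x<a$. For $y>a$ we have $r(y)\le m/W(a)$, and so $W'(y)\le me^{(y-a)m/W(a)}$. The strategy that pays above $\lceil a\rceil$ then gives
\[
V_h(x)\ge\frac{hW(x)}{\nabla w(\lceil a\rceil+h)}\ge\frac{W(x)}m\Big(1-\frac{2hm}{W(a)}\Big)\ge V(x)-2h .
\]
Finally, $V-V_h$ is constant on the lattice points above $1/\zeta$. \qed

\subsection{Proof of Theorem \ref{thm:stable} and Corollary \ref{cor:consistent}}
Let $h\le1/\zeta$, and let $M\in(2/\zeta,3/\zeta]$ be a lattice point. Then $M\in\cD_h\cap\wt\cD_h$. Suppose that, for some $d\in[0,1]$,
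\begin{equation}\label{incr}
e^{-d}\nabla w\le\nabla\wt w\le e^{d}\nabla w\qquad\text{on }h\N\cap(0,M].
\end{equation}
We combine the coefficients of the fitted solution with the true scale function:
\[
z_\pm=e^{\pm d}\wt Aw-e^{\mp d}\,w*\wt g .
\]
By \eqref{incr}, $\nabla z_-\le\nabla\wt V_h\le\nabla z_+$ on the lattice up to $M$. So $\nabla z_+\ge h$ at positive lattice points up to $M$, and $\nabla z_-\le h$ at those in $\wt\cD_h$. On $h\N$ we have $Dz_\pm=-e^{\mp d}\wt g$, which is nonpositive and vanishes off $\wt\cD_h$. Lemma \ref{lem:comp}, and summation of the increments, give
\begin{equation}\label{sandwich}
z_-\le v_{\wt\cD_h}\le V_h\le z_+\qquad\text{and}\qquad z_-\le\wt V_h\le z_+
\end{equation}
on the lattice up to $M$. There we also have $w*\wt g\le e^d\,\wt w*\wt g\le e^d\wt A\wt w\le e^{2d}\wt Aw$. By Proposition \ref{prop:lattice}(2), $\wt A\le e^d/m$. Therefore
\begin{equation}\label{width}
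z_+-z_-\le Cd\,w/m .
\end{equation}
By \eqref{harm}, both \eqref{width} and the first chain in \eqref{sandwich} extend to all real $x\le M$.

\emph{Part (2).} Here \eqref{incr} holds with $d=\eps$ for every $h$. Let $x\le2/\zeta$. Lemma \ref{lem:W}(2) gives $\inf_{y\ge x}W'(y)\le Cm$, so $W(x)/m\le CV(x)$ by \eqref{Vbounds}. The claim about $v_{\wt\cD_h}$ now follows from \eqref{sandwich}, \eqref{width} and Theorem \ref{thm:lattice}. Taking $h=x/J$ and letting $J\to\infty$ gives $|V(x)-\wt V(x)|\le C\eps V(x)$. Beyond $2/\zeta$ both functions have slope one.

\emph{Part (1).} Both claims are trivial when $\eps$ exceeds an absolute constant, because $V(x)$ and $\wt V(x)$ lie in $[x,x+2/\zeta]$. Otherwise take $h=\sqrt\eps/\zeta$. We have $\nabla w\ge mh$. By Lemma \ref{lem:W}(3), $|\nabla w-\nabla\wt w|\le2\eps W(1/\zeta)\le C\eps m/\zeta$. So \eqref{incr} holds with $d=C\sqrt\eps\le1$, and \eqref{width} is at most $C\sqrt\eps/\zeta$. Together with Theorem \ref{thm:lattice}, this proves the claim about $v_{\wt\cD_h}$.

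It remains to compare $V_h$ and $\wt V_h$ between lattice points. The function $z_0=\wt Aw-w*\wt g$ lies between $z_-$ and $z_+$. Since $\wt W(h)\ge e^{-1}mh$ and
\[
\wt W(h)\sum_{y<M}\wt g(y)\le(\wt w*\wt g)(M)\le\wt A\,\wt W(M)\le C/\zeta ,
\]
we obtain on $(0,M]$ that
\[
|z_0-\wt V_h|\le\eps W(1/\zeta)\Big(\wt A+\sum_{y<M}\wt g(y)\Big)\le\frac{C\eps}{\zeta^2h}=\frac{C\sqrt\eps}\zeta .
\]
Hence $|V_h-\wt V_h|\le C\sqrt\eps/\zeta$ there. Apply Theorem \ref{thm:lattice} to both processes on $(0,2/\zeta]$, and use the common slope beyond.

\emph{The corollary.} We have $\wt\zeta\to\zeta$. The continuity theorem for Laplace transforms, applied to $\diff\wt W$, gives $\wt W\to W$ on $(0,\infty)$. So for each fixed $h$, \eqref{incr} holds with $d\to0$. Both claims follow from \eqref{sandwich}, \eqref{width} and Theorem \ref{thm:lattice}. For the first we take $h=x/J$ with $J$ large. \qed

\subsection{Proof of Proposition \ref{prop:local}}
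Here $K$ denotes constants depending only on $X,q,\delta,m_1$, and $M$ is as in the preceding proof. As $h\downarrow0$, $h^{-1}\min\nabla w\to m$. So for small $h$ the first point of $\cD_h$ exceeds $2\delta$. At that point $\nabla\wt w\le\nabla w+\eps h<m_1h$ if $\eps_0$ is small. Hence the first point of $\wt\cD_h$ also exceeds $2\delta$, and $\wt A\le2/m$.

All barriers of $\wt X$ are then at least $\delta$, and $\wt W(\delta)\ge m_1\delta$. Proposition \ref{prop:lattice}(3) gives $\wt g\le Kh$ on $(0,M]$. Put $z_0=\wt Aw-w*\wt g$. Then $|z_0-\wt V_h|\le K\eps$ on $(0,M]$. At lattice points of $(2\delta,M]$,
\[
|\nabla z_0-\nabla\wt V_h|\le\wt A\eps h+Kh\,|\diff W-\diff\wt W|([0,M])\le K_1\eps h
\]
for a constant $K_1$ of the same kind. The functions $z_\pm=z_0\pm K_1\eps w/m$ therefore satisfy $\nabla z_-\le\nabla\wt V_h\le\nabla z_+$ at all points of $\cD_h\cup\wt\cD_h$ up to $M$. Also $Dz_\pm=-\wt g$ on $h\N$. As before, $z_-\le v_{\wt\cD_h}\le V_h\le z_+$ on $(0,M]$. The claims follow by letting $h\downarrow0$ and by Theorem \ref{thm:lattice}. \qed

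\subsection{Proof of Lemma \ref{lem:split}}
In Case 1, let $\ell$ be the order of the zero of $f$ at the origin. In Case 2, choose $\ell$ as in the statement. By Cauchy's estimates, the relation $f(z)\sim c_0z^{-\lambda}$ may be differentiated in a slightly smaller sector. In both cases $f,f',\dots,f^{(\ell)}$ are positive for small $x>0$, and $f^{(i)}(0+)=0$ for $i<\ell$. Hence
\[
f=\mathcal E*f^*,\qquad f^*:=\Big(1+\frac1\alpha\frac{\diff}{\diff x}\Big)^\ell f .
\]
Choose $\alpha$ so large that $f^*>0$ on $(0,B+1]$ and, if $\ell\ge1$, $\int_0^{B+1}f^*<\int_0^\infty f$. In Case 1 we have $f^*(0)>0$, and we take $f_2=f^*$.

In Case 2, $f^*(z)\sim cz^{-\lambda-\ell}$ in a sector $\{0<|z|\le r_1,\ |\arg z|\le\theta_1\}$ with $\theta_1>\pi/2$. Let $\mathcal C$ be a path in this sector from $r_1e^{-i\theta_1}$ to $r_1e^{i\theta_1}$, and put
\[
\rho(t)=\frac1{2\pi i}\int_{\mathcal C}e^{zt}f^*(z)\,\diff z .
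\]
This function is entire, and real on the real axis. Take $\mathcal C$ along the two edges of the sector and the arc $|z|=1/|t|$. Dominated convergence and Hankel's formula for $1/\Gamma$ give $\rho(t)\sim ct^{\lambda+\ell-1}/\Gamma(\lambda+\ell)$ for $|\arg t|\le(\theta_1-\pi/2)/2$.

For $0<x<r_1$, take $\mathcal C$ in $\{\operatorname{Re}z\le x/2\}$. Fubini's theorem and Cauchy's formula give
\[
f^*(x)-\int_0^\infty e^{-xt}\rho(t)\,\diff t=\frac1{2\pi i}\int_{|z|=r_1,\ |\arg z|\le\theta_1}\frac{f^*(z)}{z-x}\,\diff z .
\]
The right-hand side is analytic for $|x|<r_1$. So $f_2=f^*-f_1$ is analytic near $[0,B+1]$ for every $T$. For large $T$ it increases with $T$. Its limit is $f^*(x)>0$ for $0<x\le B+1$, and $+\infty$ at $x=0$. By compactness, (1) holds for large $T$.

Finally, in both cases,
\[
\Lambda-\int_0^{B+1}f_2=\Lambda_1-\int_{B+1}^\infty f_1 ,
\]
where $\Lambda_1=\int_{B+1}^\infty f$ if $\ell=0$, and $\Lambda_1=\int_0^\infty f-\int_0^{B+1}f^*$ if $\ell\ge1$. Since $\Lambda_1>0$, (2) holds for large $T$. \qed

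\subsection{Proof of Lemma \ref{lem:erlang}}
Put $B_1=B+1$. Truncating the Chebyshev series of $f_2$ gives a real polynomial $Q$, of degree $d=O(L)$, that is within $e^{-2L}$ of $f_2$ on a fixed complex $2r_2$-neighborhood of $[0,B_1]$. By Bernstein's growth inequality, $|Q(z)|\le C^d(1\vee|z|/B_1)^d$ for all $z$. Let $u=C_2L$, with $C_2$ large, and expand
\[
Q(x)=\sum_{k\ge0}a_k\,e^{-ux}\frac{(ux)^k}{k!}.
\]
Then $a_0=Q(0)$. For $k\ge1$, Cauchy's formula for $e^yQ(y/u)$ on $|y|=k$ gives
\[
a_k-Q(k/u)=\frac{k!\,e^k}{2\pi k^k}\int_{-\pi}^\pi e^{k(e^{i\theta}-1-i\theta)}\big(Q(ke^{i\theta}/u)-Q(k/u)\big)\,\diff\theta .
\]
The prefactor is $O(\sqrt k)$, and the exponential has modulus at most $e^{-2k\theta^2/\pi^2}$.

Let $k\le uB_1$. The range $k|\theta|/u\le r_2$ contributes $O(\sqrt k/u)$. Elsewhere $k\theta^2\ge ur_2^2/B_1$, and the contribution is $O(\sqrt u\,C^de^{-cu})$. If $C_2$ is large, we conclude that $a_k=f_2(k/u)+o(1)$ uniformly in $k\le uB_1$. In particular, these coefficients are positive.

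Let $k>uB_1$. Then $|a_k|\le C^{d+1}\sqrt k\,e^{dk/(uB_1)}$, while $e^{-ux}(ux)^k/k!\le e^{-ck}$ for $x\le B$. If $C_2$ is large, these terms add up to at most $e^{-2L}$ on $[0,B]$.

The terms with $k\le uB_1$ form a mixture of Erlang densities with the common rate $u$, which needs at most $uB_1+1$ phases. Its mass is $u^{-1}\sum_{k\le uB_1}a_k\to\int_0^{B_1}f_2<\Lambda$. We put the missing mass on one more exponential phase, with rate $e^{-2L}$. \qed

\subsection{Proof of Lemma \ref{lem:spectral} and Proposition \ref{prop:core}}
For $\operatorname{Im}s>0$, rotate the path of integration in \eqref{psi0} about $T$ through a small positive angle. On the new path $|t+s|\ge c(|t|+|s|)$ when $|s|$ is large. So $F$ extends continuously to the upper side of the cut for large $|s|$, and by symmetry to the lower side. Uniformly in $|\arg s|\le\pi$,
\begin{equation}\label{Fbound}
|s|^{j-\ell}|F(s)|\le C|s|^{\lambda-1}\log|s|\qquad\text{for large }|s| .
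\end{equation}
If $2<\lambda<3$, dominated convergence gives moreover $F(s)\sim cs^{\lambda-3}$.

Put $p_0=2$ if $\sigma>0$, and $p_0=\max(1,\lambda-1)$ if $\sigma=0$. Then $\gamma=2p_0-\lambda$. When $\sigma=0$ and $\lambda<2$, the number $\mu_0$ is the drift of $X$ and is positive. Hence there is $R>2\max(1,\alpha,T)$ such that
\begin{equation}\label{psibound}
c|s|^{p_0}\le|\psi_0(s)-q|\le C|s|^{p_0},\qquad |s|\ge R,\ |\arg s|\le\pi .
\end{equation}

\emph{The lemma.} Deform the inversion integral for $W_0$ onto the circle $|s|=R$ and the two sides of $(-\infty,-R]$. The circle gives an entire function $H$. Since $\operatorname{Im}F(-t+i0)=-\pi\rho(t)t^{-j}$, the cut gives
\[
\varrho(t)=-\frac1\pi\operatorname{Im}\frac1{\psi_0(-t+i0)-q}=-\Big(\frac\alpha{\alpha-t}\Big)^\ell\frac{\rho(t)}{|\psi_0(-t+i0)-q|^2}.
\]
This has constant sign and is of exact order $t^{\lambda-1-2p_0}=t^{-1-\gamma}$. This proves Lemma \ref{lem:spectral}.

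\emph{Step 1: interpolation.} Take nodes $s_1,\dots,s_{n-1}>0$ and $s_n=0$, and put $\omega(t)=\prod_k(t+s_k)^2$. The measure $\rho(t)t^{-j}\omega(t)^{-1}\diff t$ on $[T,\infty)$ has finite moments up to order $2n-1$. Let $t_i$ and $c_i/\omega(t_i)$ be the nodes and positive weights of its $n$-point Gauss rule. This defines $F_n$. With $\Pi(t)=\prod_i(t-t_i)$, the rule is exact for the polynomial
\[
t\mapsto\frac{\omega(t)-\omega(-s)\Pi(t)^2/\Pi(-s)^2}{t+s},
\]
which has degree at most $2n-1$. Therefore
\[
F(s)-F_n(s)=\frac{\omega(-s)}{\Pi(-s)^2}\int_T^\infty\frac{\Pi(t)^2\rho(t)\,\diff t}{t^j\,\omega(t)\,(t+s)} .
\]
So $F-F_n$ has a double zero at each $s_k$, and $F_n\le F$ on $[0,\infty)$. For $|\arg s|\le3\pi/4$, the numbers $1/(t+s)$ lie in a sector of opening $3\pi/4$ and have modulus comparable to $1/(t+|s|)$. Hence
\begin{equation}\label{sector}
cF_n(|s|)\le|F_n(s)|\le CF(|s|),\qquad |F(s)|\le CF(|s|).
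\end{equation}

The functions $zF(z^2)$ and $zF_n(z^2)$ map the right half-plane into itself. Compose both with $y\mapsto(y-y_0)/(y+\bar y_0)$, where $y_0=\sqrt sF(s)$. The difference of the two compositions is bounded by $2$ and has double zeros at $\sqrt{s_k}$ for $k<n$. The Schwarz lemma at $z=\sqrt s$ gives
\begin{equation}\label{schwarz}
|F(s)-F_n(s)|\le2\beta(s)\big(|F(s)|+|F_n(s)|\big)\le C\beta(s)F(|s|),
\end{equation}
where
\[
\beta(s)=\prod_{k<n}\Big|\frac{\sqrt s-\sqrt{s_k}}{\sqrt s+\sqrt{s_k}}\Big|^2\le1 .
\]

\emph{Step 2: the nodes.} Fix $\vartheta\in(\pi/2,3\pi/4)$ and $\gamma'\in(0,\gamma)$, with $\gamma'>1$ if $\gamma>1$. Write $s_k=e^{u_k}$. For $|s|=e^u$ and $|\arg s|\le\vartheta$,
\[
-\log\beta(s)\ge\sum_{k<n}G(u-u_k),\qquad G(v)=\log\frac{\cosh(v/2)+\cos(\vartheta/2)}{\cosh(v/2)-\cos(\vartheta/2)} .
\]
Differentiating in $\vartheta$ shows that $\int_\R G=2\pi(\pi-\vartheta)$. Fix $v_0>0$ and put $I_0=\int_{-v_0}^{v_0}G$. Define a density on $[-v_0,\infty)$ by $e_0(v)=(L-\gamma'(v-v_0))^+/I_0$. Let $u_k$ be given by $\int_{u_k}^\infty e_0=k$, for all positive integers $k\le\int e_0$. Then
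\[
n\le1+\frac{(L+2\gamma'v_0)^2}{2\gamma'I_0}.
\]
Choose $\vartheta$ near $\pi/2$, $\gamma'$ near $\gamma$ and $v_0$ large. Then $n\le(1+\eta)L^2/(2\pi^2\gamma)$ for large $L$.

The number of nodes in any half-line $[v,\infty)$ differs from its $e_0$-mass by at most one, and $G$ has total variation $2G(0)$. For $u\ge0$ it follows that
\[
\sum_kG(u-u_k)\ge\int G(u-v)e_0(v)\,\diff v-2G(0)\ge L-\gamma'u-2G(0).
\]
Thus
\begin{equation}\label{beta}
\beta(s)\le Ce^{-L}|s|^{\gamma'},\qquad |s|\ge1,\ |\arg s|\le\vartheta .
\end{equation}
The number of nodes $u_k$ in $[0,1]$ tends to infinity, so $\beta(s)\to0$ for every $s>0$. Since $F_n(0)=F(0)$, this gives $\psi_n\to\psi_0$ on $(0,\infty)$.

\emph{Step 3: the transforms.} Put
\[
\Theta(s)=|s|\,\Big|\frac1{\psi_n(s)-q}-\frac1{\psi_0(s)-q}\Big| .
\]
We claim that, after enlarging $R$ independently of $L$,
\begin{equation}\label{Theta}
\Theta(s)\le Ce^{-L},\qquad |s|\ge R,\ |\arg s|\le\vartheta .
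\end{equation}
At any such $s$ where $|\psi_n(s)-q|\ge c|s|^{p_0}$, the bounds \eqref{Fbound}, \eqref{psibound} and \eqref{schwarz} give
\begin{equation}\label{Theta2}
\Theta(s)\le C\beta(s)|s|^{-\gamma}\log|s|\le C\beta(s)|s|^{-\gamma'},
\end{equation}
and \eqref{Theta} follows from \eqref{beta}. If $\sigma>0$ or $\lambda<2$, this lower bound on $|\psi_n-q|$ holds throughout the sector, by \eqref{Fbound} and \eqref{sector}.

Suppose that $\sigma=0$ and $\lambda>2$. Define $S$ by $S^{\gamma'}=c_1e^L$, with $c_1$ small. For $R\le|s|\le S$, \eqref{schwarz} and \eqref{beta} give $|\psi_n-\psi_0|\le|\psi_0-q|/2$, so the same argument applies. They also give $F_n(S)\ge F(S)/2$. The function $yF_n(y)$ increases on $(0,\infty)$. Hence, for $|s|\ge S$,
\[
|sF_n(s)|\ge cSF_n(S)\ge cS^\gamma\ge ce^L .
\]
So both $|\psi_n-q|$ and $|\psi_0-q|$ are at least $ce^L|s|$ there. This proves \eqref{Theta}. In particular $\psi_n(s)\to\infty$ as $s\to\infty$, so $\psi_n$ is the exponent of a spectrally negative \lev process.

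\emph{Step 4: inversion.} For $0<x\le B$, invert along the boundary of $\{|s|\ge R\vee x^{-1},\ |\arg s|\le\vartheta\}$. By \eqref{Theta},
\[
|W_0(x)-W_n(x)|+x\,|W_0'(x)-W_n'(x)|\le Ce^{-L}.
\]
By Lemma \ref{lem:spectral}, there is $x_1=e^{-CL}$ with $W_0(x_1)-W_0(0)\le e^{-L}$. Both scale functions are nondecreasing, so $|\diff W_0-\diff W_n|([0,x_1])\le Ce^{-L}$. On $[x_1,B]$ the derivative bound integrates to $CLe^{-L}$.

If $\gamma>1$, then $\sigma>0$ or $\lambda<2$, so \eqref{Theta2} holds throughout the sector. Since $\gamma'>1$, dominated convergence on the fixed contour of radius $R$ gives $W_n'\to W_0'$ uniformly on $(0,B]$. \qed

\subsection{Proof of Lemma \ref{lem:hankel}}
The function $H$ in Lemma \ref{lem:spectral} is within $e^{-L}$ of a polynomial of degree $O(L)$ on $[0,\delta]$. So there is an exponential sum $E$ of order $n'=n+O(L)$ that is within $Ce^{-L}$ of $\int_R^\infty e^{-xt}|\varrho(t)|\,\diff t$ on $[0,\delta]$.

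Fix $\eta\in(0,1)$. Put $L'=(1-\eta)L$ and $J=\lfloor L'^2/(2\pi^2\gamma)\rfloor$, and define
\[
u_i=L'/\gamma-\pi\sqrt{2i/\gamma}\ \ge0,\qquad x_i=\tfrac12\delta e^{-u_i},\qquad 1\le i\le J .
\]
Suppose that $n'<J$. The matrix $[E(x_i+x_k)]$ has rank at most $n'$. So it has a real null vector $(a_i)$ with $\max|a_i|=|a_{i_0}|=1$. Evaluating the quadratic form at this vector gives
\begin{equation}\label{small}
\mathcal I:=\int_R^\infty\Big(\sum_ia_ie^{-x_it}\Big)^2t^{-1-\gamma}\,\diff t\le CJ^2e^{-L}.
\end{equation}

We now bound $\mathcal I$ from below. Put $y_i=x_i/x_{i_0}$ and $Q(t)=\sum_ia_ie^{-y_i(t+R)}$, and fix an integer $k\ge(1+\gamma)/2$. Rescaling $t$, and using $x_{i_0}\le1$, we get
\[
\mathcal I\ge c\,x_{i_0}^\gamma\int_0^\infty Q(t)^2(1+t)^{-2k}\,\diff t .
\]
Let $\varphi$ be the function with Laplace transform
\[
\Phi(z)=\mathcal B(z)\frac{z^k}{(1+z)^{2k+1}},\qquad \mathcal B(z)=\prod_{i\ne i_0}\frac{z-y_i}{z+y_i}.
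\]
Since $\Phi(y_i)=0$ for $i\ne i_0$, we have $|\int_0^\infty Q\varphi\,\diff t|=e^{-R}2^{-2k-1}|\mathcal B(1)|$. On the imaginary axis each factor of $\mathcal B$ has modulus one, and its $l$th derivative is at most $2\,l!/|z|^l$ in modulus. So $|\mathcal B^{(l)}(z)|\le C(J/|z|)^l$ there for $l\le k$. Plancherel's theorem, applied to $\Phi$ and $\Phi^{(k)}$, gives $\int_0^\infty\varphi^2(1+t)^{2k}\diff t\le CJ^{2k}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{large}
\mathcal I\ge cJ^{-2k}e^{-\gamma u_{i_0}}\,\mathcal B(1)^2 .
\end{equation}

Let $G_0(v)=2\log\coth(|v|/2)$. It decreases in $|v|$, and $\int_\R G_0=\pi^2$. Each gap between consecutive $u_i$ has mass one under the Lipschitz density $e_1(v)=(L'-\gamma v)^+/\pi^2$. Compare each $u_i$ with the adjacent gap on the side of $u_{i_0}$. This gives
\[
-\log\mathcal B(1)^2=\sum_{i\ne i_0}G_0(u_i-u_{i_0})\le\int_\R G_0(v-u_{i_0})e_1(v)\,\diff v\le L'-\gamma u_{i_0}+C .
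\]
Hence \eqref{large} gives $\mathcal I\ge cJ^{-2k}e^{-L'}$, which contradicts \eqref{small} for large $L$. So $n'\ge J$. Since $\eta$ is arbitrary, the lemma follows. \qed

\subsection{Proof of Theorem \ref{thm:phases}}
\emph{Upper bounds.} Let $\wt X$ be the process constructed in Section \ref{sec:phases}, and put $\eps_L=Le^{-L}$. Comparing Laplace transforms gives
\begin{equation}\label{volterra}
W=W_0-W_0*W*\Delta,\qquad \wt W=W_n-W_n*\wt W*\wt\Delta .
\end{equation}
The measure $\wt\Delta$ has total variation $2\Lambda$, and $|\Delta-\wt\Delta|([0,B])\le Ce^{-L}$ by Lemma \ref{lem:erlang}. Proposition \ref{prop:core} and Gronwall's inequality give $|W-\wt W|\le C\eps_L$ on $[0,B]$.

Differentiating \eqref{volterra} gives $W'-W_0'=-\diff W_0*W*\Delta$, and likewise for the fit. Therefore $W'-W_0'$ is bounded on $(0,B]$, and
\begin{equation}\label{deriv}
|(W'-W_0')-(\wt W'-W_n')|\le C\eps_L\qquad\text{on }(0,B].
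\end{equation}
So $|\diff W-\diff\wt W|([0,B])\le C\eps_L$, and $|W'-\wt W'|\le C\eps_L$ on each fixed interval $[\delta,B]$.

By \eqref{nopay}, we can choose $\delta$ and $m_1>m$ with $\inf_{(0,2\delta]}W'>m_1$. We check that $\wt W'\ge m_1$ on $(0,2\delta]$ for large $L$. In Case 1, and in Case 2 with $\gamma>1$, this holds because $\wt W'\to W'$ uniformly. If $\gamma\le1$, then $\ell=0$, and $W_0'(0+)=\infty$ by Lemma \ref{lem:spectral}. The \lev density belonging to $\psi_n$ is then completely monotone, so $W_n'$ is convex \citep[Theorem 3]{Lo08}. These convex functions converge pointwise to $W_0'$. So, for large $L$, they exceed any prescribed level on a suitable fixed interval $(0,\delta_1]$. Use \eqref{deriv} on that interval, and uniform convergence on $[\delta_1,2\delta]$.

It remains to check that $\wt\zeta\ge\zeta/2$. The measures $\Delta$ and $\wt\Delta$ have total mass zero, so $\wt\Delta(B,\infty)=\Delta(B,\infty)+o(1)$. On $(B,\infty)$ we have $\wt\Delta\ge0$ and $\Delta\ge-(\mathcal E*f_1)\diff x$. It follows that
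\[
\wt\psi(\zeta/2)-\psi(\zeta/2)\le\Delta(B,\infty)+\int_B^\infty\mathcal E*f_1\,\diff x+o(1)=\nu(B,\infty)+o(1).
\]
By \eqref{B}, $\wt\psi(\zeta/2)<q$ for large $L$.

Proposition \ref{prop:local} now gives $|V-\wt V|\le C\eps_L$, together with the claim about $v_{\wt\cD_h}$. We may take $L\sim\log(1/\eps)$. The number of phases is $O(L)$ in Case 1, and at most $(1+\eta)L^2/(2\pi^2\gamma)+O(L)$ in Case 2, where $\eta>0$ is arbitrary.

\emph{Lower bound.} Assume Case 2, and now let $\wt X$ be any $n$-phase model with $|V-\wt V|\le\eps$. By \eqref{nopay}, there are $\delta\in(0,1/4)$ and $\eta\in(0,1)$ with $W'\ge(1+\eta)m$ on $(0,2\delta]$. By \eqref{Vbounds}, $V=W/m$ there. Put $\gamma_1=\gamma\wedge1$. Since $W'-W_0'$ is bounded and $W'\ge m$, Lemma \ref{lem:spectral} gives
\begin{equation}\label{Wprime}
cx^{\gamma_1-1}\le W'(x)\le Cx^{\gamma_1-1}\log(1/x),\qquad 0<x\le2\delta .
\end{equation}
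Let $\theta=\eta/52$. On $(0,2\delta]$ we have $V'-(1+26\theta)\ge cV'$. Hence
\[
V(x+\theta x)-V(x)\ge(1+26\theta)\theta x+cx^{\gamma_1},\qquad 0<x\le\delta .
\]
Taking $x_0=C\eps^{1/\gamma_1}$ with $C$ large, we conclude that
\begin{equation}\label{steep}
\wt V(x+\theta x)-\wt V(x)>(1+26\theta)\theta x,\qquad x_0\le x\le\delta .
\end{equation}

We claim that $\wt\cD_h$ does not meet $[3x_0,\delta]$ when $h$ is small. Otherwise, along a sequence $h\downarrow0$, either $\wt\cD_h$ contains all lattice points of $[x_0,3x_0]$, or $\wt X$ has a barrier in $[x_0,\delta]$. By Theorem \ref{thm:lattice}, $\wt V_h\to\wt V$ uniformly over lattice points. In the first case $\wt V$ therefore has slope one on $[x_0,3x_0]$. In the second, Proposition \ref{prop:lattice}(3) gives $\wt V(x+\theta x)-\wt V(x)\le(1+26\theta)\theta x$ at a limit point $x$ of the barriers. Both contradict \eqref{steep}.

By \eqref{rep}, the restriction of $\wt V_h$ to $(3x_0,\delta)$ now lies in the span of the translates of the exponential sum that represents $\wt W$. This space is finite dimensional, so it is closed under pointwise limits. Thus $\wt V$ agrees on $(3x_0,\delta)$ with an exponential sum of order $n+2$. Translate that sum by $3x_0$ and multiply it by $m$. By \eqref{Wprime}, the result $E$ satisfies
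\[
|W-E|\le C\eps+Cx_0^{\gamma_1}\log(1/x_0)\le Ce^{-L}\quad\text{on }[0,\delta/2],\qquad e^{-L}:=\eps\log(1/\eps).
\]

Finally, we pass from $W$ to $W_0$. Let $\wt\Delta$ be the measure obtained from Lemma \ref{lem:erlang} for this $L$; it does not depend on the competing model. Its Laplace transform is rational of degree $O(L)$. So the solution $E_0$ of
\[
E_0=E+E*E_0*\wt\Delta
\]
is an exponential sum of order $n+O(L)$. By \eqref{volterra}, $W_0=W+W*W_0*\Delta$. Gronwall's inequality gives $|W_0-E_0|\le Ce^{-L}$ on $[0,\delta/2]$. Lemma \ref{lem:hankel} yields $n\ge(1-o(1))L^2/(2\pi^2\gamma)$, and $L\sim\log(1/\eps)$. \qed

\end{document}
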